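# Step sizes beyond the cocoercivity bound for the inertial viscosity forward–backward method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tianchai's inertial viscosity forward–backward method for finding a zero of $A+B$ that is fixed by a mapping $S$, where $A$ is $\alpha$-inverse strongly monotone. We replace the step-size bound $2\alpha$ by a weaker inequality on finite cycles. Strong convergence holds if $S$ is averaged, and also if $S$ is merely nonexpansive and the weights satisfy a classical regularity condition. In the averaged case, finitely many pairs $(B,S)$ may be used in turn. For this class of problems, with one extra dimension allowed, the cycle condition is sharp for every $A$, apart from the boundary case. For affine $A$, $S=I$ and constant steps, the threshold is $\inf 2\operatorname{Re}\omega/|\omega|^2$ over the nonzero points of the numerical range. It is then sharp already for a single $B$ on $H\times H$, and it can exceed $2\alpha$ by any factor. For averaged $S$, a reordered method converges under a cycle condition without inverse strong monotonicity.

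**MSC:** 47H05; 47H09; 47J25; 47A12

**Keywords:** Variational inclusion problem; Forward–backward method; Viscosity approximation; Numerical range; Saddle point problem

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $A:H\to H$ and a maximal monotone operator $B$ with $D(B)\subset C$, the variational inclusion problem asks for a point $x$ with
$$0\in Ax+Bx. \tag{1.1}$$
It covers variational inequalities, composite convex minimization and convex–concave saddle point problems.

The forward–backward method [1, 2] iterates $J_\lambda(I-\lambda A)$, where $J_\lambda=(I+\lambda B)^{-1}$. Its standard analysis [3] assumes that $A$ is $\alpha$-inverse strongly monotone (cocoercive), that is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\quad\text{for all }x,y\in H,$$
and that $\lambda<2\alpha$. Strong convergence is obtained by adding a Halpern or viscosity term [4–6]. Tianchai stated the following result of this kind.

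**Theorem T** ([7, Theorem 3.1]). *Let $A$ be $\alpha$-inverse strongly monotone, $S:C\to C$ nonexpansive and $f:C\to C$ a contraction. Suppose that $\Omega=\operatorname{Fix}(S)\cap(A+B)^{-1}(0)\ne\emptyset$. From $x_0,x_1\in C$, define*
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=S\big(\alpha_nf(x_n)+(1-\alpha_n)J_{\lambda_n}(y_n-\lambda_nAy_n+e_n)\big),\end{cases} \tag{1.2}$$
*where $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0\le\theta_n\le\theta<1$ and $0<a\le\lambda_n\le b<2\alpha$. If $\sum\|e_n\|<\infty$ and $\|e_n\|+\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$, then $x_n\to x^*$, where $x^*=P_\Omega f(x^*)$.*

For a general nonexpansive $S$, this statement needs a further hypothesis (Remark 3.3). Our main subject is the bound $2\alpha$.

The known ways around cocoercivity and this bound change the iteration or add structure:

- Under-relaxation permits steps below $4\alpha$ [8].
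- Correction or reflection terms handle all monotone Lipschitz operators [9, 10], and there are strongly convergent inertial versions [11].
- Strong monotonicity makes suitably short steps contractive [12].
- For saddle point problems, one-sided strong convexity suffices for the sequential Arrow–Hurwicz method with bilinear coupling [13]. Partial curvature generically gives local convergence of gradient methods [14].

We keep the iteration (1.2) and ask which step sizes a given operator $A$ allows. Call $S$ *$\sigma$-averaged*, with $\sigma\in[0,1]$, if $S=(1-\sigma)I+\sigma R$ for a nonexpansive $R:C\to H$. Thus $\sigma=0$ means $S=I$, in which case we take $R=I$, and $\sigma=1$ means that $S$ is nonexpansive. For a base point $p\in H$, put
$$c_\lambda(x,y)=2\lambda\langle Ax-Ap,x-p\rangle-\lambda^2\|Ax-Ap\|^2+(1-\sigma)\|x-y-\lambda(Ax-Ap)\|^2. \tag{1.3}$$

**Definition 1.1.** An interval $[a,b]$ with $0<a\le b$ is *$\sigma$-admissible* for $A$ if
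$$\sum_{i=1}^Nc_{\lambda_i}(u_i,u_{i+1})\ge0 \tag{1.4}$$
for all $N\ge1$, all $p,u_1,\dots,u_N\in H$ and all $\lambda_1,\dots,\lambda_N\in[a,b]$, where $u_{N+1}=u_1$. We write $\gamma_\sigma(A)$ for the supremum of those $\gamma$ for which $\{\gamma\}$ is $\sigma$-admissible, and set it to $0$ if there are none.

The bound $\lambda\le2\alpha$ makes the sum of the first two terms of (1.3) nonnegative at each point. Condition (1.4) lets the third term compensate along a cycle. We prove the following.

1. For inverse strongly monotone $A$ and $\sigma$-averaged $S$, the method converges strongly when the steps lie in $[ta,tb]$, where $[a,b]$ is $\sigma$-admissible and $0<t<1$. For $\sigma=1$ we add a classical condition on $\{\alpha_n\}$. For $\sigma<1$ we allow finitely many pairs $(B,S)$, used in turn (Theorem 3.1).
2. For every such $A$, every inadmissible interval produces a counterexample in this class of problems on $H\times\mathbb R$ (Theorem 3.5).
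3. For affine monotone $A$, the numerical range determines $\gamma_0(A)$. Larger constant steps fail for a single $B$ on $H\times H$ with $S=I$ (Lemma 2.3 and Theorem 3.6).
4. If $S$ and the viscosity term are moved inside the resolvent, then inverse strong monotonicity can be dropped, provided that $[a,b]$ is $0$-admissible and $t+\sigma<1$ (Theorem 3.4).

The ratio $\gamma_0(A)/(2\alpha)$ is unbounded even for $2\times2$ matrices with the best constant $\alpha$ (Example 4.2). The range of steps does not grow when $\sigma=1$ or when $A$ is a gradient (Remark 3.7).

Several of the tools come from earlier work. The potential in Lemma 2.2 follows Rockafellar's construction for cyclically monotone operators [15], and it is a storage function in the sense of Willems [16]. The linear case is related to Ando's theorem on the numerical radius [17] and to frequency-domain analysis of algorithms [18]. The transfer of slack in Theorem 3.5 is in the spirit of the lossless S-procedure [19]. The averaging argument at the end of the proof of Theorem 3.1 comes from nonlinear ergodic theory [20].

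## 2 Preliminaries

We write $P_D$ for the metric projection onto a nonempty closed convex set $D$, and $N_D$ for its normal cone operator. The following facts can be found in [3].

- Resolvents of maximal monotone operators are firmly nonexpansive. The resolvent of $N_D$ is $P_D$.
- If $A:H\to H$ is monotone and continuous and $B$ is maximal monotone, then $A+B$ is maximal monotone.
- Zero sets of maximal monotone operators are closed and convex, as are fixed point sets of nonexpansive mappings on $C$.
- A point $z\in D$ equals $P_Dx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in D$.

Expanding (1.3) gives
$$c_\lambda(x,y)=(1-\sigma)\|x-y\|^2+2\lambda\langle Ax-Ap,\sigma x+(1-\sigma)y-p\rangle-\sigma\lambda^2\|Ax-Ap\|^2. \tag{2.1}$$
Hence $c_\lambda$ is concave in $\lambda$, and $c_0\ge0$. We write $c^\sigma_\lambda$ when the value of $\sigma$ must be shown.

**Lemma 2.1.** *Let $A:H\to H$.*

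(i) *If $[a,b]$ is $\sigma$-admissible, then so is $[ta,tb]$ for $0<t\le1$. In particular, $\{\gamma\}$ is $\sigma$-admissible for every finite $\gamma\in(0,\gamma_\sigma(A)]$.*

(ii) *If $\gamma_0(A)>0$, then $A$ is monotone and Lipschitz continuous.*

*Suppose now that $A$ is $\alpha$-inverse strongly monotone.*

(iii) *Every interval $[a,b]\subset(0,2\alpha]$ is $\sigma$-admissible. If $\{\gamma\}$ is $\sigma$-admissible and $\gamma\ge2\alpha$, then so is every $[a,b]$ with $0<a\le b\le2\alpha+(1-2\alpha/\gamma)a$.*

(iv) *If $\{\gamma\}$ is $0$-admissible, $2\alpha<\lambda<\gamma$ and*
$$\sigma(\lambda-2\alpha)\le\alpha^2(1-\sigma)(1/\lambda-1/\gamma),$$
*then $\{\lambda\}$ is $\sigma$-admissible.*

*Proof.* Write $v=Ax-Ap$.

(i) Concavity gives $c_{t\lambda}\ge tc_\lambda$. Also, (1.4) is preserved under limits of the step sizes.

(ii) Let $\{\gamma\}$ be $0$-admissible. Cycles of length one give monotonicity. Put $g=x-p-\gamma v$. For the cycle $(p,x,p+g/2)$, inequality (1.4) reads $2\|x-p\|^2-\|g\|^2/2\ge0$. Hence $\gamma\|v\|\le3\|x-p\|$.

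(iii) For $0\le\mu\le2\alpha$, formula (1.3) gives
$$c_\mu(x,y)\ge\mu(2\alpha-\mu)\|v\|^2+(1-\sigma)\|x-y-\mu v\|^2\ge0. \tag{2.2}$$
This proves the first assertion. In the second, the hypothesis implies $s:=a/\gamma\le1$. Each $\lambda\in[a,b]$ has the form $s\gamma+(1-s)\mu$ with $\mu\in[0,2\alpha]$, so $c_\lambda\ge sc_\gamma$.

(iv) Put $\Theta=(1-\sigma)(1/\lambda-1/\gamma)$ and $s=1-\sigma-\alpha\Theta\ge0$. By (2.1),
$$\begin{aligned}\frac{c^\sigma_\lambda(x,y)}\lambda-s\frac{c^0_\gamma(x,y)}\gamma&=2(\sigma+\alpha\Theta)\langle v,x-p\rangle-\sigma\lambda\|v\|^2+2\alpha\Theta\langle v,y-x\rangle+\Theta\Big(1+\frac\alpha\gamma\Big)\|x-y\|^2\\&\ge\big(\alpha^2\Theta-\sigma(\lambda-2\alpha)\big)\|v\|^2+\Theta\|\alpha v+y-x\|^2\ge0.\end{aligned}$$
Summing along a cycle completes the proof. □

By (iv), if $\gamma_0(A)>2\alpha$, then $\gamma_\sigma(A)>2\alpha$ for every $\sigma<1$.

**Lemma 2.2.** *Let $[a,b]$ be $\sigma$-admissible and fix $p\in H$. There is a function $\Psi:H\to\mathbb R$ such that, for all $x,y\in H$ and $\lambda\in[a,b]$,*
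$$|\Psi(y)|\le\|y-p\|^2,\qquad\Psi(y)-\Psi(x)\le c_\lambda(x,y).$$

*Proof.* Let $\Psi(y)$ be the infimum of $\sum_{i=1}^Nc_{\lambda_i}(u_i,u_{i+1})$ over all finite chains with $u_1=p$, $u_{N+1}=y$ and $\lambda_i\in[a,b]$. A chain with one step gives $\Psi(y)\le(1-\sigma)\|y-p\|^2$. Closing an arbitrary chain by a step from $y$ to $p$ and using (1.4), we get
$$\Psi(y)\ge-c_a(y,p)=-\|y-p\|^2+\sigma\|y-p-a(Ay-Ap)\|^2\ge-\|y-p\|^2.$$
Appending $y$ to the chains that end at $x$ gives the second inequality. □

We identify $H\times H$ with the complexification of $H$. A bounded linear operator $L$ on $H$ then extends to $L\times L$. Its numerical range is
$$W(L)=\{\langle Lu,u\rangle_{\mathbb C}:u\in H\times H,\ \|u\|=1\}.$$

**Lemma 2.3.** *Let $A$ be affine, with bounded monotone linear part $L$. Then $\{\gamma\}$ is $0$-admissible if and only if $|1-\gamma\omega|\le1$ for all $\omega\in W(L)$. Consequently,*
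$$\gamma_0(A)=\inf\Big\{\frac{2\operatorname{Re}\omega}{|\omega|^2}:\omega\in W(L)\setminus\{0\}\Big\}. \tag{2.3}$$

*Proof.* Put $M=I-\gamma L$ and $d_j=u_j-p$. By (2.1), inequality (1.4) becomes
$$\sum_{j=1}^N\langle Md_j,d_{j+1}\rangle\le\sum_{j=1}^N\|d_j\|^2. \tag{2.4}$$
Suppose that $W(M)$ lies in the closed unit disc. Use the discrete Fourier expansion $d_j=\sum_{l=1}^N\zeta^{jl}v_l$, where $\zeta=e^{2\pi i/N}$. The left side of (2.4) equals $N\sum_l\zeta^{-l}\langle Mv_l,v_l\rangle_{\mathbb C}$. This is at most $N\sum_l\|v_l\|^2$, which is the right side.

Conversely, let $u$ be a complex unit vector and $\zeta$ any root of unity. Apply (2.4) to the real and imaginary parts of the cycle $\zeta^ju$ and add. This gives $\operatorname{Re}(\zeta^{-1}\langle Mu,u\rangle_{\mathbb C})\le1$. The roots of unity are dense in the circle, so $|\langle Mu,u\rangle_{\mathbb C}|\le1$.

Finally, $|1-\gamma\omega|\le1$ is equivalent to $\gamma|\omega|^2\le2\operatorname{Re}\omega$. □

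Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. A nonnegative sequence $\{\varepsilon_n\}$ is *negligible* if $\varepsilon_n\le\alpha_n\eta_n+\beta_n$ for some nonnegative sequences with $\eta_n\to0$ and $\sum\beta_n<\infty$.

A *block sequence* consists of sets $I_i=\{l_i,\dots,n_i-1\}$ such that $l_i\to\infty$ and $\sum_{n\in I_i}\alpha_n$ has a finite positive limit. A negligible sequence tends to zero, and so do its sums over $I_i$. From now on, $K$ denotes a constant independent of $n$ and $i$, whose value may change from line to line.

**Lemma 2.4.** *Let $c>0$, let $\{\varepsilon_n\}$ be negligible, and let $E_n,d_n\ge0$ and $|\tau_n|\le K\sqrt{E_n}$. Suppose that*
$$E_{n+1}\le(1-c\alpha_n)E_n-d_n+\alpha_n\tau_n+\varepsilon_n(1+E_n). \tag{2.5}$$

(i) *The sequence $\{E_n\}$ is bounded. For each block sequence and each fixed $l\ge0$, the sums $\sum_{n\in I_i}d_{n+l}$ are bounded.*

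(ii) *If $\limsup_i\sum_{n\in I_i}\alpha_n\tau_n\le0$ for every block sequence, then $E_n\to0$.*

*Proof.* (i) We have $\tau_n\le cE_n/4+K$. For large $n$, also $\eta_n\le c/4$ and $c\alpha_n\le1$. Hence, for some $K_1\ge1$ and all large $n$,
$$E_{n+1}\le(1-c\alpha_n/2)E_n+(c\alpha_n/2)K_1+\beta_n(1+E_n).$$
The numbers $M_n=\max\{E_n,K_1\}$ therefore satisfy $M_{n+1}\le(1+2\beta_n)M_n$, so they are bounded. Now (2.5) gives, for some $K_2$,
$$E_{n+1}\le E_n-d_n+K_2(\alpha_n+\varepsilon_n). \tag{2.6}$$
Summing over $I_i$ and the next $l$ indices proves the second assertion.

(ii) Let $E=\limsup E_n$, choose $n_i$ with $E_{n_i}\to E$, and fix $\delta>0$. Since $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we can choose $l_i\to\infty$ with $\sum_{n\in I_i}\alpha_n\to\delta$. By (2.6), $E_n\ge E-K_2\delta-o(1)$ uniformly on $I_i$. Summing (2.5) gives
$$E_{n_i}-E_{l_i}+c\sum_{n\in I_i}\alpha_nE_n\le\sum_{n\in I_i}\alpha_n\tau_n+o(1).$$
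Since $\liminf(E_{n_i}-E_{l_i})\ge0$, it follows that $E\le K_2\delta$. Let $\delta\to0$. □

## 3 Main results

**Theorem 3.1.** *Let $A:H\to H$ be $\alpha$-inverse strongly monotone for some $\alpha>0$. Let $B_1,\dots,B_m$ be maximal monotone operators with domains in $C$, and let $S_1,\dots,S_m:C\to C$ be $\sigma$-averaged. Let $f:C\to C$ be a $k$-contraction, $0\le k<1$, and suppose that*
$$\Omega=\bigcap_{j=1}^m\big(\operatorname{Fix}(S_j)\cap(A+B_j)^{-1}(0)\big)\ne\emptyset.$$
*Read the indices of $B_n$ and $S_n$ modulo $m$, and put $J_n=(I+\lambda_nB_n)^{-1}$. From $x_0,x_1\in C$, define*
$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=S_n\big(\alpha_nf(x_n)+(1-\alpha_n)J_n(y_n-\lambda_nAy_n+e_n)\big).\end{cases} \tag{3.1}$$
*Assume the following conditions:*

(C1) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(C2) *$\lambda_n\in[ta,tb]$ for all $n$, where $0<t<1$ and $[a,b]$ is $\sigma$-admissible for $A$;*

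(C3) *$\{\|e_n\|+|\theta_n|\,\|x_n-x_{n-1}\|\}$ is negligible;*

(C4) *if $\sigma=1$, then $m=1$ and $\{|\alpha_{n+1}-\alpha_n|\}$ is negligible.*

*Then $\{x_n\}$ converges strongly to the unique point $x^*$ with $x^*=P_\Omega f(x^*)$.*

*Proof.* The mapping $P_\Omega f$ is a contraction of $C$, so $x^*$ exists and is unique. Subtract $Ax^*$ from $A$, add it to each $B_j$, and move the origin to $x^*$. The iteration and the hypotheses are preserved. We may thus assume that
$$x^*=0,\qquad A0=0,\qquad J_n0=0.$$
Write $S_n=(1-\sigma)I+\sigma R_n$, so that $R_n0=0$. Let $w_n$ be the argument of $S_n$ in (3.1), and put
$$g_n=x_n-\lambda_nAx_n,\qquad z_n=J_ng_n,\qquad h_n=w_n-z_n,\qquad q_n=w_n-R_nw_n.$$
Since $A$ is Lipschitz continuous and $J_n$ is nonexpansive,
$$\|z_n\|\le K\|x_n\|,\qquad h_n=\alpha_n(f(x_n)-z_n)+\xi_n, \tag{3.2}$$
where $\{\|\xi_n\|\}$ is negligible by (C3).

*Step 1: the potential.* Take $\Psi$ from Lemma 2.2 with $p=0$. Put $\ell_n=\lambda_n/t\in[a,b]$. Choose $s\in(0,t)$ so close to $t$ that
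$$\mu_n:=\frac{(t-s)\ell_n}{1-s}\le\alpha\quad\text{for all }n.$$
Then $\inf\mu_n>0$ and $\lambda_n=s\ell_n+(1-s)\mu_n$. We also have
$$\|g_n-x_{n+1}\|^2\le2\|x_n-x_{n+1}-\mu_nAx_n\|^2+K\|Ax_n\|^2.$$
By (2.2), there is therefore $\kappa\in(0,1/2)$, independent of $n$, such that
$$(1-s)c_{\mu_n}(x_n,x_{n+1})\ge2\kappa\big(\|Ax_n\|^2+(1-\sigma)\|g_n-x_{n+1}\|^2\big).$$
Concavity gives $sc_{\ell_n}\le c_{\lambda_n}-(1-s)c_{\mu_n}$. By (1.3),
$$c_{\lambda_n}(x_n,x_{n+1})=\|x_n\|^2-\|g_n\|^2+(1-\sigma)\|g_n-x_{n+1}\|^2.$$
Together with Lemma 2.2, these relations yield
$$s\Psi(x_{n+1})-s\Psi(x_n)\le\|x_n\|^2-\|g_n\|^2+(1-2\kappa)(1-\sigma)\|g_n-x_{n+1}\|^2-2\kappa\|Ax_n\|^2. \tag{3.3}$$
Define $E_n=\|x_n\|^2+s\Psi(x_n)$. Then
$$(1-s)\|x_n\|^2\le E_n\le2\|x_n\|^2. \tag{3.4}$$

*Step 2: one iteration.* Firm nonexpansiveness of $J_n$ and averagedness of $S_n$ give
$$\|z_n\|^2\le\|g_n\|^2-\|g_n-z_n\|^2,\qquad\|x_{n+1}\|^2\le\|w_n\|^2-\sigma(1-\sigma)\|q_n\|^2.$$
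Put $G_n=\|g_n-z_n\|^2+\sigma(1-\sigma)\|q_n\|^2$. Since $w_n=z_n+h_n$, we obtain
$$\|x_{n+1}\|^2\le\|g_n\|^2-G_n+2\langle h_n,z_n\rangle+\|h_n\|^2. \tag{3.5}$$
We next use the identity
$$\|u\|^2+\sigma(1-\sigma)\|q\|^2=(1-\sigma)\|u+\sigma q\|^2+\sigma\|u-(1-\sigma)q\|^2$$
with $u=g_n-z_n$ and $q=q_n$. As $\sigma q_n=w_n-x_{n+1}$, it shows that
$$G_n\ge(1-\sigma)\|g_n-x_{n+1}+h_n\|^2.$$
Young's inequality then gives
$$(1-2\kappa)(1-\sigma)\|g_n-x_{n+1}\|^2\le(1-\kappa)G_n+K\|h_n\|^2.$$
Adding (3.3) and (3.5), and writing $D_n=G_n+\|Ax_n\|^2$, we get
$$E_{n+1}\le E_n-\kappa D_n+2\langle h_n,z_n\rangle+K\|h_n\|^2. \tag{3.6}$$

*Step 3: the viscosity term.* Since $x_n-z_n=g_n-z_n+\lambda_nAx_n$,
$$\|x_n-z_n\|\le K\sqrt{D_n}. \tag{3.7}$$
Consequently,
$$\langle f(x_n)-z_n,z_n\rangle\le\langle f(x_n)-x_n,x_n\rangle+K(1+\|x_n\|)\sqrt{D_n}.$$
The contraction property gives
$$\langle f(x_n)-x_n,x_n\rangle\le-(1-k)\|x_n\|^2+\langle f(0),x_n\rangle. \tag{3.8}$$
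Insert these estimates and (3.2) into (3.6). By Young's inequality and (3.4),
$$E_{n+1}\le\big(1-(1-k)\alpha_n\big)E_n-\frac\kappa2D_n+2\alpha_n\langle f(0),x_n\rangle+K\big(\alpha_n^2+\|\xi_n\|\big)(1+E_n). \tag{3.9}$$
This has the form (2.5). By Lemma 2.4(i), $\{x_n\}$ is bounded, and hence $h_n\to0$.

*Step 4: averages over blocks.* Fix a block sequence, and write
$$\operatorname{Av}_i(u_n)=\sum_{n\in I_i}\alpha_nu_n\Big/\sum_{n\in I_i}\alpha_n,\qquad\rho_n=\sum_{l=0}^{m-1}\big(\sqrt{D_{n+l}}+\|h_{n+l}\|\big).$$
Lemma 2.4(i) and $\alpha_n\to0$ give $\operatorname{Av}_i(D_{n+l})\to0$ for each $l$. By the Cauchy–Schwarz inequality, $\operatorname{Av}_i(\rho_n)\to0$.

Let $v\in C$ be the weak limit of a subsequence of $\{\operatorname{Av}_i(x_n)\}$. We show that $v\in\Omega$. Fix $j$, and for each $n$ let $n'\in\{n,\dots,n+m-1\}$ be congruent to $j$ modulo $m$. If $\sigma<1$, then
$$\|x_n-x_{n+1}\|=\|x_n-z_n-h_n+\sigma q_n\|\le K\big(\sqrt{D_n}+\|h_n\|\big). \tag{3.10}$$
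If $\sigma=1$, then $n'=n$. In both cases $x_{n'}$, $z_{n'}$ and $w_{n'}$ lie within $K\rho_n$ of $x_n$.

By the definition of the resolvent,
$$\frac{x_{n'}-z_{n'}}{\lambda_{n'}}-Ax_{n'}+Az_{n'}\in(A+B_j)z_{n'}.$$
By (3.7), this vector has norm at most $K\rho_n$. For each fixed $(y,y^*)$ in the graph of $A+B_j$, monotonicity therefore gives $\langle y^*,y-x_n\rangle\ge-K\rho_n$. Averaging yields $\langle y^*,y-v\rangle\ge0$. By maximality, $0\in(A+B_j)v$.

Next put $\varphi(x)=\|x-S_jv\|^2$. Then
$$\varphi(x_{n'+1})\le\|w_{n'}-v\|^2\le\|x_n-v\|^2+K\rho_n.$$
Moreover, $\operatorname{Av}_i(\varphi(x_{n'+1})-\varphi(x_n))\to0$. For $\sigma<1$ this follows from (3.10). For $\sigma=1$, summation by parts and (C4) give
$$\Big|\sum_{n\in I_i}\alpha_n\big(\varphi(x_{n+1})-\varphi(x_n)\big)\Big|\le K\Big(\alpha_{l_i}+\alpha_{n_i}+\sum_{n\in I_i}|\alpha_{n+1}-\alpha_n|\Big)\to0.$$
Thus $\limsup_i\operatorname{Av}_i(\varphi(x_n)-\|x_n-v\|^2)\le0$. The function $x\mapsto\varphi(x)-\|x-v\|^2$ is affine and continuous, and its value at $v$ is $\|v-S_jv\|^2$. Hence $S_jv=v$, and so $v\in\Omega$.

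Since $0=P_\Omega f(0)$, every such $v$ satisfies $\langle f(0),v\rangle\le0$. Therefore
$$\limsup_i\sum_{n\in I_i}\alpha_n\langle f(0),x_n\rangle\le0.$$
Lemma 2.4(ii) and (3.4) now give $x_n\to0$. □

**Corollary 3.2.** *In Theorem 3.1, condition (C2) holds if*
$$0<a\le\lambda_n\le b<2\alpha+\Big(1-\frac{2\alpha}\gamma\Big)a$$
*for some finite $\gamma\in[2\alpha,\gamma_\sigma(A)]$. In particular, it holds for the steps of Theorem T and for every constant step in $(0,\gamma_\sigma(A))$.*

*Proof.* For $t<1$ close to $1$, the strict inequality persists for $a/t$ and $b/t$. By Lemma 2.1(i) and (iii), $[a/t,b/t]$ is $\sigma$-admissible. The choice $\gamma=2\alpha$ gives the steps of Theorem T. For $a=b$, the condition reduces to $b<\gamma$. □

**Remark 3.3.** Condition (C4) contains the classical conditions $\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\alpha_{n+1}/\alpha_n\to1$; see [21, 22]. It cannot simply be omitted, as is known for Halpern's iteration [23].

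Indeed, take $H=C=\mathbb R$, $A=B=0$, $S=-I$, $f\equiv1$ and $\theta_n=e_n=0$. Let $\alpha_n=1/(n+1)$ for even $n$ and $\alpha_n=2^{-n}$ for odd $n$. The numbers $r_n=1-(-1)^nx_n$ satisfy
$$r_{n+1}=(1-\alpha_n)r_n+\alpha_n\big(1-(-1)^n\big).$$
The last term is summable, so $r_n\to0$ and $\{x_n\}$ diverges. Thus Theorem T is false as stated. Its proof in [7] uses the NST-condition (II), which does not hold for all nonexpansive mappings.

The next theorem removes inverse strong monotonicity. Example 4.3 shows that this requires a change in the iteration.

**Theorem 3.4.** *Let $[a,b]$ be $0$-admissible for $A:H\to H$, and let $B$ be maximal monotone with $D(B)\subset C$. Let $S:C\to C$ be $\sigma$-averaged, let $f:C\to C$ be a $k$-contraction, and suppose that $\Omega=\operatorname{Fix}(S)\cap(A+B)^{-1}(0)\ne\emptyset$. From $x_0,x_1\in C$, define $y_n$ as in (3.1) and*
$$x_{n+1}=J_{\lambda_n}\big(\alpha_nf(x_n)+(1-\alpha_n)Sx_n+\theta_n(x_n-x_{n-1})-\lambda_nAy_n+e_n\big). \tag{3.11}$$
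*Assume (C1), (C3) and $\lambda_n\in[ta,tb]$, where $0<t<1-\sigma$. Then $\{x_n\}$ converges strongly to $x^*=P_\Omega f(x^*)$.*

*Proof.* By Lemma 2.1(ii), $A$ is monotone and Lipschitz continuous. Normalize as in the proof of Theorem 3.1. Put $q_n=x_n-Rx_n$ and $\Delta_n=x_n-x_{n+1}$. The argument of the resolvent in (3.11) is
$$x_n-\sigma q_n-\lambda_nAx_n+h_n,\qquad h_n=\alpha_n(f(x_n)-Sx_n)+\xi_n,$$
where $\{\|\xi_n\|\}$ is negligible. Firm nonexpansiveness gives
$$\|x_{n+1}\|^2\le\|x_n\|^2-\|\Delta_n\|^2-2\lambda_n\langle Ax_n,x_{n+1}\rangle-2\sigma\langle q_n,x_{n+1}\rangle+2\langle h_n,x_{n+1}\rangle.$$
From $\|Rx_n\|\le\|x_n\|$ we get $2\langle q_n,x_n\rangle\ge\|q_n\|^2$, and hence
$$-2\langle q_n,x_{n+1}\rangle\le\|\Delta_n\|^2-\|q_n-\Delta_n\|^2.$$
Lemma 2.2, applied to $c^0_{\lambda_n/t}$, gives
$$t\Psi(x_{n+1})-t\Psi(x_n)\le t\|\Delta_n\|^2+2\lambda_n\langle Ax_n,x_{n+1}\rangle.$$
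Put $E_n=\|x_n\|^2+t\Psi(x_n)$ and $D_n=(1-t-\sigma)\|\Delta_n\|^2+\sigma\|q_n-\Delta_n\|^2$. The last three inequalities yield
$$E_{n+1}\le E_n-D_n+2\langle h_n,x_{n+1}\rangle.$$
Since $\|\Delta_n\|+\sigma\|q_n\|\le K\sqrt{D_n}$, Young's inequality gives
$$2\langle h_n,x_{n+1}\rangle\le2\alpha_n\langle f(x_n)-x_n,x_n\rangle+\tfrac12D_n+K\big(\alpha_n^2+\|\xi_n\|\big)\big(1+\|x_n\|^2\big).$$
By (3.8), inequality (3.9) holds with $\kappa=1$. Thus $\{x_n\}$ is bounded, and $\rho_n=\sqrt{D_n}+\|h_n\|$ satisfies $\operatorname{Av}_i(\rho_n)\to0$ along every block sequence.

The vector
$$(\Delta_n-\sigma q_n+h_n)/\lambda_n-Ax_n+Ax_{n+1}\in(A+B)x_{n+1}$$
has norm at most $K\rho_n$. Also, $\|x_n-Sx_n\|\le K\rho_n$, so $\|x_n-Sv\|^2\le\|x_n-v\|^2+K\rho_n$ for each fixed $v\in C$. Averaging as in Step 4 shows that all weak cluster points of $\{\operatorname{Av}_i(x_n)\}$ lie in $\Omega$. Lemma 2.4(ii) completes the proof. □

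We turn to sharpness. The operators $A\times0$ on $H\times\mathbb R$ and $A\times A$ on $H\times H$ have the same admissible intervals as $A$, since (1.3) is additive over components. They also have the same constants of inverse strong monotonicity.

**Theorem 3.5.** *Let $A$ be inverse strongly monotone, and suppose that $[a,b]$ is not $\sigma$-admissible. Then there is an instance of (3.1) on $C=H\times\mathbb R$, with forward operator $A\times0$, such that:*

- *$\lambda_n\in[a,b]$, $\theta_n=0$ and $e_n=0$;*
- *all hypotheses of Theorem 3.1 other than (C2) hold;*
- *$\{x_n\}$ does not converge to $x^*$, even weakly.*

*Proof.* Take a cycle that violates (1.4), and write its sum as $-2N\eta$ with $\eta>0$. If $\sigma=1$, then $c_\lambda(x,y)$ does not depend on $y$, so we can take $N=1$. By translating, and absorbing $Ap$ into the operators $B_i$ constructed below, we may assume $p=0$ and $A0=0$. Indices are read modulo $N$. Put
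$$g_i=u_i-\lambda_iAu_i,\qquad z_i=\sigma g_i+(1-\sigma)u_{i+1},$$
$$r_i=\|g_i\|^2-\|z_i\|^2-\|g_i-z_i\|^2,\qquad s_i=\|z_i\|^2-\|u_{i+1}\|^2-\sigma(1-\sigma)\|g_i-u_{i+1}\|^2.$$
Since $g_i-z_i=(1-\sigma)(g_i-u_{i+1})$, formula (1.3) gives $\sum_i(r_i+s_i)=2N\eta$. Hence the recursion
$$\beta_1=0,\qquad\beta_i'=\beta_i+r_i-\eta,\qquad\beta_{i+1}=\beta_i'+s_i-\eta$$
ends with $\beta_{N+1}=\beta_1$. If $\sigma=0$, then $s_i=0$, and we afterwards replace $\beta_i'$ by $\beta_{i+1}$. In all cases $r_i+\beta_i-\beta_i'\ge\eta$.

For large $T$, define points of $H\times\mathbb R$ by
$$X_i=\big(u_i,\sqrt{T+\beta_i}\big),\qquad Y_i=\big(g_i,\sqrt{T+\beta_i}\big),\qquad Z_i=\big(z_i,\sqrt{T+\beta_i'}\big).$$
The forward step with size $\lambda_i$ sends $X_i$ to $Y_i$. The differences of the square roots tend to zero as $T\to\infty$. Therefore
$$2\langle Y_i-Z_i,Z_i\rangle=\|Y_i\|^2-\|Z_i\|^2-\|Y_i-Z_i\|^2\ge\eta-o(1). \tag{3.12}$$
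If $\sigma>0$, put $U_i=(X_{i+1}-(1-\sigma)Z_i)/\sigma$. Then
$$\sigma\big(\|Z_i\|^2-\|U_i\|^2\big)=\|Z_i\|^2-\|X_{i+1}\|^2-\frac{1-\sigma}\sigma\|Z_i-X_{i+1}\|^2=\eta-o(1). \tag{3.13}$$
Fix $T$ so large that these quantities, and all the square roots, are positive.

Let $m=N$, and let $B_i$ be the normal cone operator of the segment $[0,Z_i]$. By (3.12), its resolvent maps a neighborhood of $Y_i$ to $Z_i$.

If $\sigma=0$, let $S_i=I$; in this case $Z_i=X_{i+1}$. Otherwise choose $\rho_i$ with $\|U_i\|<\rho_i<\|Z_i\|$, and let
$$R_iX=\min\{1,\|X\|/\rho_i\}\,U_i,\qquad S_i=(1-\sigma)I+\sigma R_i.$$
Each $R_i$ is nonexpansive and fixes $0$, so $0\in\Omega$. With $f\equiv0$ we have $x^*=0$.

Repeat the steps $\lambda_i$ periodically, take $x_0=x_1=X_1$, and let $\alpha_n=1/(n+n_0)$ with $n_0$ large. If $x_n$ is close enough to $X_n$, then the backward step returns $Z_n$. For $\sigma>0$ we also have $R_n((1-\alpha_n)Z_n)=U_n$. Induction therefore gives
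$$x_{n+1}=X_{n+1}-(1-\sigma)\alpha_nZ_n\quad\text{for all }n.$$
The last coordinate of $x_n$ has a positive lower limit, which proves the theorem. □

Fix $0<a\le b$, and let $t^*$ be the supremum of those $t$ for which $[ta,tb]$ is $\sigma$-admissible. For steps in $[ta,tb]$, Theorem 3.1 guarantees convergence when $t<t^*$, and Theorem 3.5 gives a counterexample when $t>t^*$. For affine operators, $S=I$ and constant steps, one backward operator is enough.

**Theorem 3.6.** *Let $A:H\to H$ be monotone, continuous and Fréchet differentiable at $p$. Let $\lambda>0$ satisfy $|1-\lambda\omega|>1$ for some $\omega\in W(A'(p))$. For affine $A$, this means exactly that $\lambda>\gamma_0(A)$.*

*Then there are a maximal monotone operator $B$ on $H\times H$ such that $(A\times A)+B$ has a zero, a constant mapping $f$, and an initial point with the following property. For $m=1$, $S=I$, $\lambda_n=\lambda$, $\theta_n=0$, $e_n=0$ and any weights satisfying (C1), neither (3.1) nor (3.11) converges weakly.*

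*Proof.* As before, assume $p=0$ and $A0=0$. Let $u$ be a complex unit vector with $\langle A'(0)u,u\rangle_{\mathbb C}=\omega$, and let $\Pi=\mathbb Cu$, a real plane. For $x\in\Pi$,
$$F(x):=P_\Pi\big(x-\lambda(A\times A)x\big)=(1-\lambda\omega)x+o(\|x\|).$$
Choose $r>1$ and $\varepsilon>0$ such that $\|F(x)\|\ge r\|x\|$ on the disc $D=\{x\in\Pi:\|x\|\le\varepsilon\}$. Take $B=N_D$, $f\equiv0$ and $x_1\in D\setminus\{0\}$. The two iterations become
$$x_{n+1}=(1-\alpha_n)P_DF(x_n)\qquad\text{and}\qquad x_{n+1}=P_D\big(F(x_n)-\alpha_nx_n\big).$$
Both satisfy $\|x_{n+1}\|\ge(1-\alpha_n)\min\{\varepsilon,r\|x_n\|\}$, so $\liminf\|x_n\|>0$.

The iterates lie in a plane, so a weak limit would be a strong limit $x\ne0$ with $x=P_DF(x)$. Then $F(x)=sx$ for some $s\ge r>1$. This contradicts $\langle F(x),x\rangle\le\|x\|^2$, which follows from monotonicity. □

**Remark 3.7.** There are two cases in which the range of steps does not grow. First, by (1.3), $[a,b]$ is $1$-admissible exactly when $A$ is $(b/2)$-inverse strongly monotone.

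Second, suppose that $\{\gamma\}$ is $\sigma$-admissible. It is then $0$-admissible, and the cycle $(x,y)$ with $p=(x+y)/2$ gives
$$\langle Ax-Ay,x-y\rangle\le(2/\gamma)\|x-y\|^2.$$
If $A$ is the gradient of a convex function, this implies that $A$ is $(\gamma/2)$-inverse strongly monotone [3, Theorem 18.15].

## 4 Applications and examples

### 4.1 Variational inequality and fixed point problems

The solution set of the variational inequality for $A$ on $C$ is $VI(C,A)=(A+N_C)^{-1}(0)$. An arbitrary nonexpansive mapping can be combined with the larger steps by relaxing it.

**Theorem 4.1.** *Let $A$ be inverse strongly monotone, let $R:C\to C$ be nonexpansive, and let $f:C\to C$ be a contraction. Suppose that $\Omega=\operatorname{Fix}(R)\cap VI(C,A)\ne\emptyset$ and $0<\lambda<\gamma_0(A)$. Let $S=(1-\sigma)I+\sigma R$, where $\sigma>0$ is sufficiently small, depending only on $A$ and $\lambda$. Under (C1) and (C3), the sequence*
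$$x_{n+1}=S\big(\alpha_nf(x_n)+(1-\alpha_n)P_C(y_n-\lambda Ay_n+e_n)\big),$$
*with $x_0,x_1\in C$ and $y_n$ as in (3.1), converges strongly to $x^*=P_\Omega f(x^*)$.*

*Proof.* Choose $\lambda<\lambda'<\gamma<\gamma_0(A)$. By Lemma 2.1(iii) or (iv), $\{\lambda'\}$ is $\sigma$-admissible for all small $\sigma$. Since $\operatorname{Fix}(S)=\operatorname{Fix}(R)$, Theorem 3.1 applies with $t=\lambda/\lambda'$. □

**Example 4.2.** For $0\le\nu\le1$, let
$$A_\nu=\begin{pmatrix}1&1\\-1&\nu\end{pmatrix}.$$
The symmetric part of $A_\nu^{-1}$ is $\operatorname{diag}(\nu,1)/(1+\nu)$. For $\nu>0$, the best constant of inverse strong monotonicity is therefore $\alpha=\nu/(1+\nu)$. The matrix $A_0$ is not inverse strongly monotone.

Let $u=(u_1,u_2)\in\mathbb C^2$ be a unit vector, and put $\tau=|u_1|^2$ and $\omega=\langle A_\nu u,u\rangle_{\mathbb C}$. Then
$$\rho:=\operatorname{Re}\omega=\tau+\nu(1-\tau)\in[\tau,1],\qquad(\operatorname{Im}\omega)^2\le4\tau(1-\tau)\le4\tau-\tau^2\le4\rho-\rho^2.$$
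Thus $|\omega|^2\le4\operatorname{Re}\omega$, and (2.3) gives $\gamma_0(A_\nu)\ge1/2$.

For $\nu=10^{-6}$, Theorem T requires $\lambda<2\cdot10^{-6}$. With $S=I$, Theorem 3.1 allows every constant step $\lambda<1/2$, for every maximal monotone $B$. For $2\alpha<\lambda<1/2$, the forward step $I-\lambda A_\nu$ is not nonexpansive.

**Example 4.3.** Inverse strong monotonicity cannot be deleted from Theorem 3.1, even when (C2) holds. On $C=\mathbb R^2$, take $A=A_0$, $B=N_{\{0\}\times\mathbb R}$, $S=I$ and $f\equiv(1,0)$. Then $\Omega=\{0\}\times\mathbb R$ and $x^*=(0,0)$.

Let $\lambda_n=\lambda\in(0,1/2)$, $\alpha_n=1/(n+1)$, $\theta_n=0$, $e_n=0$ and $x_1=(1,0)$. By induction, (3.1) gives
$$x_n=\Big(\frac1n,\frac{\lambda(n-1)}n\Big)\to(0,\lambda)\ne x^*.$$
The iteration (3.11) converges to $x^*$ by Theorem 3.4.

### 4.2 Saddle point problem

Let $H=H_1\times H_2$, and let $\Phi:H\to\mathbb R$ have an $L$-Lipschitz gradient. Suppose that $\Phi(u,v)$ is $\mu$-strongly convex in $u$, with $\mu>0$, and concave in $v$. The coupling need not be bilinear. Put $A=(\nabla_u\Phi,-\nabla_v\Phi)$.

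**Proposition 4.4.** *Under these assumptions, $\gamma_0(A)\ge\mu/(2L^2+\mu L)$.*

*Proof.* By translating and subtracting a linear function from $\Phi$, we may assume $p=0$ and $\nabla\Phi(0)=0$. Let $w_i=(u_i,v_i)$ be a cycle. Write
$$\nabla\Phi(w_i)=(g_i,h_i),\qquad D=\sum_i\|w_{i+1}-w_i\|^2.$$
Adding the convexity and concavity inequalities at $w_i$ and at $0$ gives $\langle Aw_i,w_i\rangle\ge\mu\|u_i\|^2$. Lipschitz continuity of the gradient gives
$$\langle\nabla\Phi(w_i),w_{i+1}-w_i\rangle\le\Phi(w_{i+1})-\Phi(w_i)+\tfrac L2\|w_{i+1}-w_i\|^2.$$
Summing along the cycle, we obtain
$$-\sum_i\langle h_i,v_{i+1}-v_i\rangle\ge\sum_i\langle g_i,u_{i+1}-u_i\rangle-\tfrac L2D.$$
It follows that
$$\begin{aligned}\sum_i\langle Aw_i,w_{i+1}\rangle&\ge\mu\sum_i\|u_i\|^2+2\sum_i\langle g_i,u_{i+1}-u_i\rangle-\frac L2D\\&=\sum_i\big(\mu\|u_i\|^2+2\langle g_{i-1}-g_i,u_i\rangle\big)-\frac L2D\\&\ge-\Big(\frac{L^2}\mu+\frac L2\Big)D.\end{aligned}$$
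By (2.1), this is (1.4) for $\sigma=0$ and the step $\mu/(2L^2+\mu L)$. □

**Theorem 4.5.** *Let $\Phi$ and $A$ be as above. Let $B$ be maximal monotone with $D(B)\subset C$ and $\Omega=(A+B)^{-1}(0)\ne\emptyset$, and let $f:C\to C$ be a contraction. Take $S=I$ and*
$$\lambda_n=\lambda\in\Big(0,\frac\mu{2L^2+\mu L}\Big).$$
*Under (C1) and (C3), the iteration (3.11) converges strongly to $x^*=P_\Omega f(x^*)$. If $A$ is also inverse strongly monotone, with any positive constant, then the same holds for (1.2).*

*Proof.* Combine Proposition 4.4 with Theorems 3.4 and 3.1. □

The operator $B$ may couple the two variables. For example, it may be the normal cone operator of a joint constraint set.

The step bound is asymptotically sharp. For $\Phi(u,v)=\mu u^2/2+uv$ with $0<\mu\le2$, formula (2.3) gives
$$\gamma_0(A)=\inf_{0<\tau\le1}\frac{2\mu}{\mu^2\tau+4(1-\tau)}=\frac\mu2.$$
Here one may take $L=1+\mu$, so the ratio of the bound in Proposition 4.4 to $\gamma_0(A)$ tends to $1$ as $\mu\to0$.

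## 5 Conclusion

For averaged $S$, the bound $2\alpha$ in the inertial viscosity forward–backward method can be replaced by the cycle condition (1.4). Up to the boundary case, this condition is sharp for every inverse strongly monotone $A$ when finite families on $H\times\mathbb R$ are allowed. For affine $A$, $S=I$ and constant steps, it is a condition on the numerical range and is sharp for a single $B$ on $H\times H$. We have not decided the boundary case, nor whether a single pair $(B,S)$ always suffices in Theorem 3.5.
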